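# A Square-Root Law for Linear Distributed Implementations of the Steady-State Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ scalar sensors that estimate the state of a linear time-invariant Gaussian system of order $n$ over a connected undirected graph with reliable links. Each sensor broadcasts $b$ real numbers per sample. A protocol has *lag* $\tau$ if every sensor is asymptotically at least as accurate as it could be with unlimited messages that arrive $\tau$ samples late. For linear protocols designed off-line, $n\ge2$, and $b$ at most a small constant times $m$, we prove that the optimal worst-case lag is $\Theta(\sqrt{nm/b}+n/b)$. A periodic protocol attains this order. It needs only the standard assumptions of steady-state Kalman filtering, and it works even for $b=1$. In the same range, time-invariant linear protocols have infinite worst-case lag if $b<n$, and optimal worst-case lag $\Theta(nm/b)$ if $b\ge 2n$. The lower bounds hold on a path with independent sensor noises. They show that, in the worst case, making every sensor optimal by a linear protocol takes messages of size $\Theta(m)$, already for one fixed second-order plant.

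## I. Introduction

A sensor that talks to its neighbors once per sample faces two limitations. Remote measurements take time to reach it, and each message carries only a few numbers. No algorithm can avoid the first. This paper determines the worst-case cost of the second for linear algorithms.

Consensus-based filters [1]–[3] and distributed observers [4], [5] provide stable local estimates. Single-round designs have been studied with regard to the instability they tolerate [6], the use of scalar messages [7], and the choice of fixed gains [8]. The tension between observability, connectivity and communication is reviewed in [9].

Our starting point is the work of Yan, Yang, Mo and You [10]. Building on [11], they write the steady-state Kalman estimate as a sum of outputs of local filters, and fuse these outputs by a synchronization algorithm. Their protocol is time-invariant and has messages of size $\min\{m,n\}$. It is stable when the Mahler measure of the plant is below a threshold set by the Laplacian spectrum. The size was lowered to the rank of the Kalman gain in [12], which also designs low-rank gains under a size constraint. Related decompositions appear in [13], [14], and [14] points out that fusion may then run more slowly than sampling.

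In [10], the *average* of the local estimates is optimal. An individual sensor has an additional error, which is computed but not compared with the best that this sensor could achieve. Two questions remain. How close to its own optimum can every sensor be brought with a given message size? Is $\min\{m,n\}$ the right size?

We measure the distance from the optimum as an extra delay, called the lag. Our estimator has three phases:

1) *Local filtering.* The optimal estimates of a few leader nodes are decomposed into shares, each computed from one sensor's measurements.

2) *Aggregation.* A single precoded linear iteration sums the shares for all leaders at once, at full propagation speed.

3) *Dissemination.* Each leader passes its estimate to the nodes near it.

The contributions are as follows. All lower bounds are worst-case over systems and graphs.

1) On every connected graph and for every $b\ge1$, a periodic linear protocol has lag at most $14\sqrt{nm/b}+9n/b$. No condition links the plant to the graph. (Theorem 1)

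2) For $n\ge2$ and $b\le2^{-18}m$, no linear protocol improves this order, whatever its memory or time variation. (Theorem 3)

3) In the same range, the optimal lag of time-invariant linear protocols is $\Theta(nm/b)$ when $b\ge2n$. Such protocols cannot even guarantee bounded errors when $b<\min\{n,m-1\}$. Hence the size used in [10] is optimal in this class when $n<m$. (Theorems 2 and 3, Proposition 3)

4) For a fixed second-order plant and $b\le 2^{-18}m$, there is a network on which every linear protocol loses a factor $2^{\Omega(\sqrt{m/b})}$ in mean square error at some sensor. A lower bound for nonlinear finite-rate protocols is also given. (Corollary 1, Theorem 4)

The closest earlier converse known to us is that of Chiuso and Schenato [15]. They show that, under packet loss, a fusion center cannot reach the infinite-bandwidth filter with limited bandwidth. Here the links are reliable, and the obstruction is that different nodes need different summaries of the same data.

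Several ideas are borrowed. Balancing the number of leaders against their radius is standard in distributed computing [16]. Computing functions by linear iterations is studied in [17]. Choosing generic coefficients that serve all terminals at once comes from network coding [18].

*Notations:* $\operatorname{col}(\cdot)$ stacks vectors, $\|\cdot\|$ is the Euclidean or spectral norm, and symmetric matrices are compared in the semidefinite order. The variable $z$ denotes a unit delay.

Section II states the problem and Section III gives the decomposition. Sections IV and V prove the upper and lower bounds. Section VI treats finite-rate protocols, Section VII gives an example, and Section VIII concludes. Longer proofs are in the appendices.

## II. Problem Formulation

For $k\ge0$ and $i=1,\dots,m$, let
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k),\tag{1}$$
where $x(k)\in\mathbb R^n$ and $y_i(k)\in\mathbb R$. Stack the outputs as $y=Cx+v$. The initial state and the white noises $w$ and $v$ are independent, zero-mean and Gaussian. The noise covariances are $Q\ge0$ and $R>0$, and $R$ need not be diagonal. We assume throughout that $(A,C)$ is observable and $(A,Q^{1/2})$ is stabilizable.

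The sensors form a connected undirected graph with $m\ge2$ nodes, neighborhoods $\mathcal N_i$, hop distance $d(i,j)$ and diameter $D$.

In a *linear protocol of size $b$*, sensor $i$ computes at time $k$ a broadcast $\Delta_i(k)\in\mathbb R^b$ and an estimate $\breve x_i(k)$. Both are linear functions of
$$y_i(0),\dots,y_i(k)\quad\text{and}\quad \Delta_j(0),\dots,\Delta_j(k-1),\ j\in\mathcal N_i .$$
The coefficients are deterministic. They may depend on $k$, on the whole model and on the graph, and memory is unrestricted. The protocol is *time-invariant* if these maps are convolutions with fixed kernels, as in Algorithms 1 and 2 of [10]. Single-round consensus filters whose gains do not depend on the measured values are also linear protocols.

### A. Preliminaries: the centralized Kalman filter

Under our assumptions, $\operatorname{cov}(x(k)\mid y(0),\dots,y(k))$ converges to a matrix $\bar P$. The limiting gain $K=[K_1,\dots,K_m]$ makes $A-KCA$ stable, and the error covariance of
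$$\hat x(k)=(A-KCA)\hat x(k-1)+Ky(k)\tag{2}$$
also converges to $\bar P$ [19]. All signals are zero at negative times.

### B. The lag of a protocol

Whatever the message size, sensor $i$ at time $k$ can be influenced only by
$$\mathcal I_i(k)=\{y_j(t):0\le t\le k-d(i,j)\}.$$
For an integer $\tau\ge0$, define
$$P_i^\tau=\lim_{k\to\infty}\operatorname{cov}\big(x(k)\mid\mathcal I_i(k-\tau)\big).$$
The limit exists by Lemma 1. No protocol, linear or not, has an asymptotic error covariance better than $P_i^0$. If $\tau\ge s+d(i,\ell)$, then $\mathcal I_i(k-\tau)\subseteq\mathcal I_\ell(k-s)$. Therefore
$$P_\ell^s\le P_i^\tau\quad\text{whenever }\tau\ge s+d(i,\ell).\tag{3}$$

A protocol has *lag at most $\tau$* if, for every $i$ and every $\epsilon>0$,
$$\operatorname{cov}(\breve x_i(k)-x(k))\le P_i^\tau+\epsilon I\quad\text{for all large }k.$$
In particular, finite lag implies bounded error covariances.

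Let $\tau^*(m,n,b)$ be the least $\tau$ such that every system of order at most $n$, on every connected graph with $m$ nodes, admits a linear protocol of size $b$ and lag at most $\tau$. Define $\tau^*_{\rm TI}(m,n,b)$ in the same way for time-invariant protocols. The value is $\infty$ if no such $\tau$ exists.

## III. Decomposition of the Optimal Local Estimates

Let sensor $j$ run the filter
$$\hat\xi_j(k)=(A-KCA)\hat\xi_j(k-1)+K_jy_j(k).$$
Then $\hat x=\sum_j\hat\xi_j$. This is the decomposition of [10], with the fusion matrices absorbed into the local states. It extends to the optimal estimate of any given node.

**Lemma 1.** *The limits $P_\ell^s$ exist. For each node $\ell$ there are signals $\xi_{\ell j}(k)\in\mathbb R^n$, $j=1,\dots,m$, such that:*

1) *$\xi_{\ell j}(k)$ is the output of a stable finite-dimensional time-invariant filter that uses only $y_j(t)$, $t\le k-d(\ell,j)$;*

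2) *with $\hat x_\ell(k)=\sum_j\xi_{\ell j}(k)$, we have $\operatorname{cov}(A^s\hat x_\ell(k-s)-x(k))\to P_\ell^s$ for every $s\ge0$.*

*Proof.* The set $\mathcal I_\ell(k)$ consists of $y(0),\dots,y(k-D)$ and the vector $Y_\ell(k)=\operatorname{col}(y_j(k-s):d(\ell,j)\le s<D)$. For a constant matrix $O_\ell$,
$$x(k)=A^Dx(k-D)+e_1,\qquad Y_\ell(k)=O_\ell x(k-D)+e_2 .$$
The pair $(e_1,e_2)$ is independent of the states and measurements up to time $k-D$. Its covariance does not depend on $k$, and $\operatorname{cov}(e_2)>0$ because $R>0$.

Hence $\operatorname{cov}(x(k)\mid\mathcal I_\ell(k))$ and the optimal gain on $Y_\ell(k)$ are continuous functions of the centralized covariance at time $k-D$. They converge to limits $P_\ell^0$ and $M_\ell$. Set
$$\hat x_\ell(k)=(A^D-M_\ell O_\ell)\sum_j\hat\xi_j(k-D)+M_\ell Y_\ell(k).$$
Its error covariance tends to $P_\ell^0$, since that of (2) tends to $\bar P$. Let $\xi_{\ell j}(k)$ collect the terms that involve $y_j$.

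Finally, prediction over $s$ steps transforms both the optimal and the actual error covariance by the map $P\mapsto A^sP(A^s)^T+\sum_{t<s}A^tQ(A^t)^T$. ∎

If $b\ge m$, each node $i$ can broadcast $y_j(k-d(i,j))$ for all $j$ and compute $\hat x_i(k)$ itself. Thus $\tau^*=\tau^*_{\rm TI}=0$ for $b\ge m$.

## IV. Local Implementation with Short Messages

Fix an integer $r\ge0$ and a set $\mathcal L$ of $N$ *leaders* such that every node is within distance $r$ of $\mathcal L$. It is well known that one can take
$$N\le\lceil m/(r+1)\rceil .\tag{4}$$
Indeed, in a rooted spanning tree, repeatedly select the $r$-th ancestor of a deepest node and delete its subtree, which has at least $r+1$ nodes. If a tree of depth less than $r$ remains, select its root.

Let $h_i=d(i,\mathcal L)$. Each non-leader $i$ chooses a neighbor $j$ with $h_j=h_i-1$ as its parent. This gives a forest rooted at the leaders.

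### A. Computing many sums with one linear iteration

Each leader needs a different sum, and the routes of these sums cross. Plain time sharing would slow the data at every hop. We instead let the sums interfere, and cancel the interference at the sources.

Let the nodes run, in $\mathbb R^\beta$, the iteration
$$\eta_i(k)=\varepsilon\sum_{j\in\mathcal N_i}\eta_j(k-1)+u_i(k).\tag{5}$$
Once every $T$ steps, leader $\ell$ forms
$$o_\ell(p)=\sum_{h=0}^{T-1}\Psi_{\ell h}\,\eta_\ell(pT+h),\qquad\Psi_{\ell h}\in\mathbb R^{n\times\beta}.\tag{6}$$

**Lemma 2.** *Let $\beta T>nN$. Suppose node $j$ learns a vector $s_{\ell j}(p)\in\mathbb R^n$ at time $pT-d(\ell,j)$, and that this vector is zero whenever that time is negative. There exist $\varepsilon\in(0,1/m)$, matrices $\Psi_{\ell h}$, and local precoders that generate $u_j$ from $(s_{\ell j})_{\ell\in\mathcal L}$, such that for all data*
$$o_\ell(p)=\sum_{j=1}^m s_{\ell j}(p)\qquad\text{for all }\ell\in\mathcal L\text{ and all }p.$$
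*The precoders are linear, causal, $T$-periodic, finite-dimensional and stable.*

*Proof.* See Appendix A. ∎

Thus each contribution is delivered only $T-1$ steps later than distance permits, however long its route is.

### B. Description of the distributed estimator

Let $b\ge2$, $\beta=\lfloor b/2\rfloor$ and $T=\lfloor nN/\beta\rfloor+1$. A message has two fields of $\beta$ entries each. The case $b=1$ needs a different schedule and is treated in Appendix B.

> **Algorithm 1** (sensor $i$, time $k$)
>
> 1. Update the local filters of Lemma 1. For each leader $\ell$ with $k=pT-d(\ell,i)$ for some $p$, pass $s_{\ell i}(p)=\xi_{\ell i}(pT)$ to the precoder.
> 2. Compute $\eta_i(k)$ by (5) and place it in the first field.
> 3. If $i$ is a leader, obtain $\hat x_i(pT)$ from (6) at time $pT+T-1$. Starting then, send it in the second field in $\lceil n/\beta\rceil$ consecutive pieces. If $i$ is not a leader, repeat the second field last received from the parent.
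> 4. Output $\breve x_i(k)=A^{k-pT}\hat x_\ell(pT)$, where $\hat x_\ell(pT)$ is the latest complete estimate from the root $\ell$ of the tree containing $i$.

### C. Performance analysis

**Theorem 1.** *For every system (1), every connected graph and every $b\ge1$, there is a periodic finite-dimensional linear protocol of size $b$ with lag at most $5r+9nN/b$. Consequently,*
$$\tau^*(m,n,b)\le14\sqrt{nm/b}+9n/b .$$

*Proof.* Let $b\ge2$. By Lemmas 1 and 2, step 1 is causal and step 3 recovers $\hat x_\ell(pT)$ exactly. Since $\lceil n/\beta\rceil\le T$, successive estimates do not overlap in the second field. Every node in the tree of $\ell$ holds $\hat x_\ell(pT)$ by time $pT+2T-2+r$.

The estimate used in step 4 therefore satisfies $k-pT\le3(T-1)+r$. By Lemma 1 and (3), the lag is at most
$$2r+3(T-1)\le2r+9nN/b,\tag{7}$$
where we used $\beta\ge b/3$. For $b=1$, Appendix B gives lag at most
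$$5r+2nN+3n.\tag{8}$$
This proves the first claim. The second follows from (4) with $r=\lfloor\sqrt{nm/b}\rfloor$. ∎

The first bound adapts to the graph. On a square grid one can take $N=O(1+m/(r+1)^2)$, which gives lag $O((nm/b)^{1/3}+n/b)$.

**Remark 1.** The precoders of Lemma 2 contain gains of order $\varepsilon^{-d(\ell,j)}$, so they rely on accurate arithmetic. For moderately large $b$ they can be avoided by the random-delay method of [20]. Take $T=\lceil6nN/\beta\rceil$, and give each of the $nN$ scalar sums an independent uniform slot $h\in\{0,\dots,T-1\}$. Node $j$ sends its partial sum along a shortest-path tree at time $pT+h-d(\ell,j)$. The load of a node in a slot is binomial with mean at most $\beta/6$, so it exceeds $\beta$ with probability at most $2^{-\beta}$. If $2^\beta>mT$, a feasible schedule exists. It uses only additions and gives the same order of lag.

The time-invariant counterpart refreshes all sums at every step.

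**Theorem 2.** *For every system (1) and every connected graph, there is a time-invariant protocol of size $n(N+1)$ and lag at most $2r$. Consequently, $\tau^*_{\rm TI}(m,n,b)\le6nm/b$ for $b\ge2n$.*

*Proof.* For each leader $\ell$, fix a shortest-path spanning tree rooted at $\ell$. Node $j$ broadcasts
$$\sigma_{\ell j}(k)=\xi_{\ell j}(k+d(\ell,j))+\sum_{j'\text{ child of }j}\sigma_{\ell j'}(k-1).$$
This is causal by Lemma 1, and $\sigma_{\ell\ell}(k)=\hat x_\ell(k)$. Another $n$ entries carry the leaders' estimates down the forest. Node $i$ outputs $A^{h_i}\hat x_\ell(k-h_i)$, so (3) gives lag at most $2r$.

For $b\ge2n$, put $N_0=\lfloor b/n\rfloor-1\ge b/(3n)$ and $r=\lceil m/N_0\rceil-1$. Then (4) gives $N\le N_0$, and $2r\le6nm/b$. ∎

## V. Optimality of the Proposed Estimators

In this section the graph is a path whose nodes are consecutive integers. Induction on time gives the following *cut property*. For $p\ge1$, the estimate of node $p$ at time $k+p$ is a function of $\Delta_0(0),\dots,\Delta_0(k)$ and of those measurements in $\mathcal I_p(k+p)$ that are taken at nodes $q\ge1$. This function is linear if the protocol is linear.

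### A. A network whose nodes need different data

Fix integers $\tau,N\ge1$ and $1\le M,L\le\tau$, and let $m\ge75N\tau$. The plant has $M$ channels,
$$\chi_c(t)=4^L\chi_c(t-L)+\omega_c(t),\qquad c=0,\dots,M-1,\ \ t\ge1,\tag{9}$$
where the $\omega_c(t)$ are independent standard Gaussians and $\chi_c(t)=0$ for $t\le0$. The state is $x(t)=\operatorname{col}(\chi_c(t-h):0\le c<M,\ 0\le h\le L)$. It has dimension $M(L+1)$, and $\omega_c(t)$ is a linear function of it.

The leftmost node is $1-(18N+1)\tau$, so the path extends at least to $54N\tau+2\tau$. The numbers $p=18\tau,36\tau,\dots,18N\tau$ are called *levels*. All measurement noises are independent, and the sensors are as follows.

- For each level $p$ and channel $c$, node $-(p+c)$ measures $\chi_c(t)$ with noise of standard deviation $2^{-3p}$. We call it sensor $(p,c)$.
- Each node $q\ge1$ measures $\omega_{q\bmod M}(t)$ with noise of standard deviation $2^{-q}$.
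- The other nodes measure only standard noise.

Each channel is a shift register driven at its first entry, and its last entry is a combination of two outputs. The system is therefore controllable and observable.

On both sides, remote sensors are more accurate but their data arrive later. The exponents are chosen so that node $p$ is best served by the sensors near $-p$. All these streams must pass through node $0$.

**Lemma 3.** *For every level $p$, $\operatorname{tr}P_p^\tau\le4^{p+7\tau}$.*

*Proof.* See Appendix C. ∎

Call a protocol *$\tau$-accurate* if
$$\mathbb E\|\breve x_i(t)-x(t)\|^2\le16^\tau\operatorname{tr}P_i^\tau\quad\text{for all $i$ and all large }t.\tag{10}$$
In all our examples $\operatorname{tr}P_i^\tau\ge\operatorname{tr}Q>0$, so lag at most $\tau$ implies (10).

Consider a $\tau$-accurate linear protocol and fix a large $k$. A *test* is a triple $\nu=(p,c,h)$, where $p$ is a level, $c$ is a channel and $0\le h<L$. There are $J=NML$ tests, which we order by increasing level. Put $t_\nu=k-p-16\tau-h$ and
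$$\chi^\nu(t)=\begin{cases}2^{-3p-18\tau}\,4^{t-t_\nu},&t\in\{t_\nu,t_\nu+L,t_\nu+2L,\dots\},\\0,&\text{otherwise.}\end{cases}$$
This is the response of channel $c$ to a small impulse at time $t_\nu$. Let $t_\nu^*\in(k+p-L,k+p]$ be congruent to $t_\nu$ modulo $L$. Since $t^*_\nu-t_\nu\ge2p+15\tau$, we have $G_\nu:=\chi^\nu(t^*_\nu)\ge2^{p+12\tau}$.

Let $f_\nu$ be the estimate of $\chi_c(t_\nu^*)$ made by node $p$ at time $k+p$, divided by $G_\nu$. By (10) and Lemma 3, the error $e_\nu=f_\nu-\chi_c(t^*_\nu)/G_\nu$ satisfies
$$(\mathbb E\,e_\nu^2)^{1/2}\le2^{-3\tau}.\tag{11}$$

Let $y^\nu$ be the measurement record that equals $\chi^\nu(t)$ at sensor $(p,c)$ for $t\le k-p$ and is zero elsewhere. Each $f_\mu$ is a linear functional of the record, so we can define a $J\times J$ matrix $Y$ by $Y_{\mu\nu}=f_\mu(y^\nu)$. The next two lemmas show that $Y$ has large rank.

**Lemma 4.** *We have $Y=U+E$, where $U$ is lower triangular with unit diagonal, the rows of $U$ have norm at most $2^{13\tau}$, and the rows of $E$ have norm at most $2^{-3\tau}+2^{1-16\tau}$.*

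*Proof.* See Appendix D. ∎

**Lemma 5.** *Let $U,E\in\mathbb R^{J\times J}$ have rows of norm at most $2^{13\tau}$ and $2^{-2\tau}$, respectively. If $\det U=1$, then $\operatorname{rank}(U+E)\ge J/10$.*

*Proof.* Let $\varrho=\operatorname{rank}(U+E)$. By Weyl's inequality, the singular values satisfy $\sigma_{\varrho+i}(U)\le\sigma_i(E)$. Apply the arithmetic–geometric mean inequality to the $\varrho$ largest squared singular values of $U$, and separately to the others. With empty products equal to one,
$$1\le\Big(\frac{J\,2^{26\tau}}{\varrho}\Big)^{\varrho}\Big(\frac{J\,2^{-4\tau}}{J-\varrho}\Big)^{J-\varrho}\le2^{J+30\tau\varrho-4\tau J}.$$
The last step holds because binary entropy is at most one. Hence $30\tau\varrho\ge(4\tau-1)J\ge3\tau J$. ∎

For time-invariant protocols we need one more fact.

**Lemma 6.** *Consider a time-invariant protocol of size $b$ on a path. For each large $k$, let $f^{(k)}$ be a vector of fixed length that depends linearly on $\Delta_0(0),\dots,\Delta_0(k)$ and on measurements at nodes $q\ge1$. Fix a set of nodes $j\le0$, and let $\rho^{(k)}_s$ be the matrix of coefficients of their measurements at time $k-s$ in $f^{(k)}$. If these matrices are bounded uniformly in $k$ and $s$, then for each $|z|<1$ every limit point of*
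$$\rho^{(k)}(z)=\sum_{s=0}^k\rho^{(k)}_sz^s$$
*has rank at most $b$.*

*Proof.* The map from the chosen measurements to $\Delta_0$ is a convolution, given by a formal power series $\Theta(z)$ with $b$ rows. Hence $\rho^{(k)}(z)\equiv F^{(k)}(z)\Theta(z)\pmod{z^{k+1}}$ for a polynomial matrix $F^{(k)}$. Every minor of $\rho^{(k)}(z)$ of order $b+1$ is therefore divisible by $z^{k+1}$.

Any subsequence has a further subsequence along which each coefficient converges. The limit series has bounded coefficients, and its minors of order $b+1$ vanish identically. By dominated convergence, $\rho^{(k)}(z)$ tends to its value at $z$ along this subsequence. ∎

**Proposition 1.** *If the above network admits a $\tau$-accurate linear protocol of size $b$, then*
$$NML\le170\,\tau b .$$
*If, in addition, $L=1$ and the protocol is time-invariant, then $NM\le10\,b$.*

*Proof.* Lemmas 4 and 5 give $\operatorname{rank}Y\ge J/10$. The record $y^\nu$ vanishes at all nodes $q\ge1$. It leaves $\Delta_0(t)=0$ for $t<t_\nu+p$, and hence for $t\le k-17\tau$. By the cut property, $Y$ factors through the last $17\tau$ messages of node $0$. So $\operatorname{rank}Y\le17\tau b$, which proves the first claim.

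Now let $L=1$ and let the protocol be time-invariant. Replace $y^\nu$ by the record that equals $2^{-3p-18\tau}4^{t-t_\nu}$ at sensor $(p,c)$ for *all* $0\le t\le k$. Let $\tilde Y$ be the resulting matrix.

The values added after time $k-p$ cannot influence any $f_\mu$. The values added before $t_\nu$ can be produced by the noise of sensor $(p,c)$ alone. Measured in standard deviations, these noise vectors have norm at most $2^{-18\tau}$, and their supports are disjoint. By (11), the rows of $\tilde Y-Y$ have norm at most $2^{-21\tau}$.

Thus $\tilde Y$ has the form required by Lemma 5. Matrices of this form make up a compact set, so $\tilde Y$ has a limit point, as $k\to\infty$, of rank at least $J/10$.

Apply Lemma 6 to the vector $(f_\mu)$ and the sensors $(p,c)$. The coefficients are bounded by (11), since each multiplies an independent noise of fixed variance. Moreover,
$$\tilde Y=\rho^{(k)}(1/4)\,\operatorname{diag}_\nu\big(2^{14\tau-p}\big).$$
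The diagonal factor does not depend on $k$, so the limit point has rank at most $b$. ∎

### B. Two obstructions caused by the state dimension

**Proposition 2.** *Let $M=m-1\le\tau$, $1\le L\le\tau$ and $ML>7\tau b$. There is a system of order $ML$ on a path of $m$ nodes, with $R=I$, that admits no $\tau$-accurate linear protocol of size $b$.*

*Proof.* Use (9) with the state $\operatorname{col}(\chi_c(t-h):0\le c<M,\ 0\le h<L)$ and the nodes $1-M,\dots,1$. Node $-c$ measures $\chi_c$ with standard noise, and node $1$ measures only standard noise. The system is controllable and observable.

The set $\mathcal I_1(t-\tau)$ contains all measurements of age at least $2\tau$. Each state entry can be predicted from one such measurement of age less than $3\tau$, with root mean square error at most $\sum_{u<3\tau}4^u\le4^{3\tau}$. Hence $\operatorname{tr}P_1^\tau\le\tau^24^{6\tau}\le4^{7\tau}$.

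Consider the $ML$ variables $\omega_c(t-u)$ with $6\tau\le u<6\tau+L$. They influence at most $7\tau b$ of the numbers that node $1$ receives by time $t$. Some unit vector of values of these variables, with all other noises zero, therefore gives $\breve x_1(t)=0$.

Each of these variables enters a different entry of $x(t)$, with gain at least $4^{5\tau}$. Thus the mean square error of node $1$ is at least $4^{10\tau}>16^\tau\operatorname{tr}P_1^\tau$. ∎

The next result is a network version of the classical fact that detecting an eigenvalue takes at least as many outputs as its geometric multiplicity.

**Proposition 3.** *Let $b<\min\{n,m-1\}$ and $a>1$. There is a system with $A=aI_{b+1}$ on a path of $m$ nodes for which every time-invariant protocol of size $b$ has unbounded error covariance at some node.*

*Proof.* Let $Q=I$ and $R=I$. Node $-c$ measures the state entry with index $c=0,\dots,b$, and the nodes $q\ge1$ measure only noise. Suppose the error covariance of node $1$ is bounded. Then Lemma 6 applies to $f^{(k)}=\breve x_1(k+1)$.

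The coefficient of $w(0)$ in the error is $\sum_{s<k}\rho_s^{(k)}a^{k-1-s}-a^kI$, and it must be bounded. Dividing by $a^{k-1}$ shows that $\rho^{(k)}(1/a)\to aI_{b+1}$. This contradicts Lemma 6. ∎

**Remark 2.** For $a$ close to $1$, this plant satisfies the Mahler measure condition of [10]. So for $n<m$, the size $\min\{m,n\}$ cannot be reduced by time-invariant protocols even under that condition.

### C. The optimal lag

**Theorem 3.** *Let $n\ge2$ and $1\le b\le2^{-18}m$. Then*
$$2^{-12}\Big(\sqrt{\frac{nm}{b}}+\frac nb\Big)\le\tau^*(m,n,b)\le14\sqrt{\frac{nm}{b}}+\frac{9n}{b}.$$
*Moreover, $\tau^*_{\rm TI}(m,n,b)=\infty$ for $b<n$, and*
$$2^{-12}\,\frac{nm}{b}\le\tau^*_{\rm TI}(m,n,b)\le\frac{6nm}{b}\qquad\text{for }b\ge2n .$$
*The last lower bound also holds for $n\le b<2n$. All lower bounds hold on a path with diagonal $R$.*

*Proof.* The upper bounds are Theorems 1 and 2, and the infinite value follows from Proposition 3. Three lower bounds remain.

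*General protocols, $n\le32mb$.* Put
$$\tau=\big\lfloor2^{-9}\sqrt{nm/b}\big\rfloor,\quad L=\lfloor\sqrt n\rfloor,\quad M=\Big\lfloor\frac n{L+1}\Big\rfloor,\quad N=\Big\lfloor\frac m{75\tau}\Big\rfloor .$$
Then $1\le M\le L\le\tau$, $M(L+1)\le n$ and $ML\ge n/4$. Also $75\tau\le m$, so $N\ge m/(150\tau)$. Therefore
$$NML\ge\frac{nm}{600\tau}\ge\frac{2^{18}}{600}\,\tau b>170\,\tau b .$$
Proposition 1 gives $\tau^*\ge\tau+1\ge2^{-9}\sqrt{nm/b}$. This suffices, because $n/b\le6\sqrt{nm/b}$ in this case.

*General protocols, $n>32mb$.* Put $\tau=\lfloor n/(32b)\rfloor\ge m$, $M=m-1$ and $L=\lfloor n/M\rfloor$. Then $L\le\tau$ because $M\ge32b$, and $ML\ge n/2>7\tau b$. Proposition 2 gives $\tau^*\ge n/(32b)$. This suffices, because $\sqrt{nm/b}\le n/b$ in this case.

*Time-invariant protocols, $b\ge n$.* Put $L=1$, $M=\lfloor n/2\rfloor$, $N=\lfloor10b/M\rfloor+1\le31b/n$ and $\tau=\lfloor m/(75N)\rfloor$. Since $m/(75N)\ge nm/(2325b)\ge n$, we have $M\le\tau$. As $NM>10b$, Proposition 1 gives $\tau^*_{\rm TI}\ge\tau+1\ge nm/(2325b)$. ∎

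For $n=2$, the first case has $M=L=1$, so the plant does not depend on $m$ or $b$. Since Proposition 1 excludes (10), and $P_i^\tau\ge P_i^0$, we obtain the following.

**Corollary 1.** *There is a fixed second-order plant with the following property. For all $1\le b\le2^{-18}m$, there is a path of $m$ sensors with independent noises on which every linear protocol of size $b$ satisfies*
$$\mathbb E\|\breve x_i(t)-x(t)\|^2>16^{\lfloor2^{-9}\sqrt{2m/b}\rfloor}\operatorname{tr}P_i^0$$
*for some node $i$ and infinitely many $t$. In particular, for every $n\ge2$, the least $b$ with $\tau^*(m,n,b)=0$ is $\Theta(m)$.*

## VI. Extension to Finite-Rate Protocols

Nonlinear maps can pack many real numbers into one, so their messages must be counted in bits. The same network gives a lower bound in that setting.

**Theorem 4.** *Consider the network of Section V-A. Let the nodes use arbitrary measurable maps, with each message taking at most $2^B$ values. If the protocol is $\tau$-accurate, then $B\ge2NML/17$.*

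*Proof.* See Appendix E. ∎

For the fixed plant of Corollary 1, guaranteeing (10) on all paths of $m$ sensors therefore takes at least $\frac2{17}\lfloor m/(75\tau)\rfloor$ bits per message. We do not claim a matching upper bound in bits.

## VII. Numerical Example

Consider a second-order plant and a ring of $m=10^4$ sensors. With unit weights, the ratio of the smallest nonzero to the largest Laplacian eigenvalue is $\sin^2(\pi/m)$. The stability condition of Algorithm 1 in [10] then requires a Mahler measure below $1+2\cdot10^{-7}$.

On the ring one can take $N=\lceil m/(2r+1)\rceil$. The table evaluates (7), (8) and Theorem 2. Its entries are guarantees for every second-order system (1), and involve no simulation.

| Protocol | $b$ | $r$ | $N$ | Lag at most |
|---|---|---|---|---|
| Periodic | 1 | 62 | 80 | 636 |
| Periodic | 2 | 100 | 50 | 500 |
| Periodic | 42 | 40 | 124 | 113 |
| Time-invariant, one fusion center | 4 | 5000 | 1 | 10000 |
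| Time-invariant | 42 | 250 | 20 | 500 |

## VIII. Conclusion

For $n\ge2$ and $b\le2^{-18}m$, limiting linear protocols to $b$ numbers per sample costs a worst-case lag of order $\sqrt{nm/b}+n/b$. Requiring time invariance raises the cost to order $nm/b$ when $b\ge2n$, and makes it infinite when $b<n$.

The lower bounds use unstable plants, and the main one uses sensor accuracies that vary exponentially along the path. Smaller lags may be possible for restricted classes of systems. We have not settled the case $n=1$, the range $2^{-18}m<b<m$, or the time-invariant upper bound for $n\le b<2n$.

## Appendix A: Proof of Lemma 2

By superposition, it suffices that each node $j$, acting alone, produces $o_\ell(p)=s_{\ell j}(p)$ for all $\ell$ and $p$. The parameters $\varepsilon$ and $\Psi=(\Psi_{\ell h})$ must be common to all $j$. Fix $j$ and write $d_\ell=d(\ell,j)$.

**Step 1: choice of a phase.** This step is the cycle lemma [21]. Let $a(t)$ be the number of leaders with $t\equiv-d_\ell\pmod T$, and let $\Phi(t)=\sum_{s=1}^t(\beta-na(s))$. Since $\Phi(t+T)=\Phi(t)+\beta T-nN>\Phi(t)$, the function $\Phi$ attains its minimum over $t\ge0$ at some $\theta$.

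Define integers $\delta_\ell$ and $g_\ell$ by
$$\theta+d_\ell=(\delta_\ell+1)T-g_\ell,\qquad1\le g_\ell\le T.$$
The inequality $\Phi(\theta+g)\ge\Phi(\theta)$ then reads
$$n\,|\{\ell:g_\ell\le g\}|\le\beta g,\qquad g=1,\dots,T.\tag{12}$$

**Step 2: lifting.** Let $\mathcal A$ be the $0$–$1$ adjacency matrix and let $c_\ell=\varepsilon^{d_\ell}(\mathcal A^{d_\ell})_{\ell j}>0$. By (5),
$$\eta_\ell(k)/c_\ell=u_j(k-d_\ell)+\sum_{s\ge1}\varepsilon^s\alpha_{\ell s}\,u_j(k-d_\ell-s),\tag{13}$$
where $0\le\alpha_{\ell s}\le m^{d_\ell+s}$. Group the signals as
$$\bar u(q)=\operatorname{col}\big(u_j(\theta+qT+h):0\le h<T\big),\qquad\bar o(q)=\operatorname{col}\big(o_\ell(q+\delta_\ell)/c_\ell:\ell\in\mathcal L\big).$$
Slot $h$ of $\bar u(q)$ first reaches $\ell$ at time $(q+\delta_\ell)T+T-g_\ell+h$. So the map $\bar u\mapsto\bar o$ is causal and time-invariant, with transfer matrix $G(z)+E_\varepsilon(z)$.

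Here $G$ comes from the first term of (13), and its $(\ell,h)$ block is
$$G_{\ell h}(z)=\begin{cases}\Psi_{\ell,T-g_\ell+h},&h<g_\ell,\\ z\,\Psi_{\ell,h-g_\ell},&h\ge g_\ell.\end{cases}$$
The remainder $E_\varepsilon$ is rational and causal. For fixed $\Psi$, the norms of its impulse response coefficients sum to $O(\varepsilon)$.

**Step 3: for almost every real $\Psi$, the matrix $G(z)$ has full row rank at every $z\in\mathbb C$.**

First let $z=0$. Order the $nN$ rows by increasing $g_\ell$. By (12), if row $i$ belongs to leader $\ell$, then $i\le\beta g_\ell$. Hence entry $(i,i)$ of $G(0)$ is an entry of $\Psi$. Distinct positions contain distinct entries of $\Psi$, so the leading minor of order $nN$ is a nonzero polynomial in $\Psi$.

For $z\ne0$, the map $\Psi\mapsto G(z)$ is a linear bijection of $\mathbb C^{nN\times\beta T}$, whose inverse is polynomial in $1/z$. The rank-deficient matrices form a variety $\mathcal V$ of codimension $\beta T-nN+1\ge2$. The values of $\Psi$ that fail at some $z\ne0$ form the image of $(\mathbb C\setminus\{0\})\times\mathcal V$ under a regular map. This image has codimension at least one, so it lies in the zero set of a nonzero polynomial. The real points of such a set have measure zero.

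As there are finitely many nodes, we can fix one real $\Psi$ that works for every $j$.

**Step 4: the precoder.** By the Smith form, a real polynomial matrix with full row rank at every complex $z$ has a real polynomial right inverse. Let $G(z)H(z)=I$. Choose $\varepsilon<1/m$ so small that, for every $j$, $\|E_\varepsilon(z)H(z)\|<1$ on $|z|\le1$. Then $H(I+E_\varepsilon H)^{-1}$ is a causal, stable, rational right inverse of $G+E_\varepsilon$.

Node $j$ obtains $\bar u$ by applying this filter to $\bar s(q)=\operatorname{col}(s_{\ell j}(q+\delta_\ell)/c_\ell)$. This gives $\bar o=\bar s$. The block $\bar u(q)$ is first needed at time $\theta+qT$. The vector $s_{\ell j}(q+\delta_\ell)$ is known at time
$$(q+\delta_\ell)T-d_\ell=\theta+qT-(T-g_\ell)\le\theta+qT.$$
The precoder is therefore causal in the original time. ∎

## Appendix B: Proof of Theorem 1 for $b=1$

Apply Lemma 2 with $\beta=1$ and $T=nN+1$. We insert pauses into the iteration to make room for dissemination. Node $i$ executes step $k$ of (5) at the real time
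$$t_i(k)=k+n\Big\lfloor\frac{k-h_i}{T}\Big\rfloor .$$
For a neighbor $j$ we have $k-1-h_j\le k-h_i$, so $t_j(k-1)<t_i(k)$. Every required message thus arrives in time.

Node $i$ is idle at the times
$$p(T+n)+T+h_i+\{0,\dots,n-1\}.$$
These come exactly one step after the idle times of its parent. So in each period, $n$ numbers can travel down the forest at full speed.

Set $k_p=p(T+n)-n-3r$ and $s_{\ell j}(p)=\xi_{\ell j}(k_p)$. We check that this vector is known when it is needed. A shortest path has at most $2r+1$ nodes within distance $r$ of any one leader, so $D<(2r+1)N$. With $d=d(\ell,j)$, it follows that $d+h_j<(3r+1)N$, and hence $n\lceil(d+h_j)/T\rceil\le n+3r$. Therefore
$$t_j(pT-d)=p(T+n)-d-n\Big\lceil\frac{d+h_j}{T}\Big\rceil\ge k_p-d,$$
and Lemma 1 makes $s_{\ell j}(p)$ available at time $k_p-d$. By causality, all signals scheduled at negative real times are zero.

Leader $\ell$ obtains $\hat x_\ell(k_p)$ at time $p(T+n)+T-1$. Every node of its tree has this estimate by time $(p+1)(T+n)-1+r$. Each node outputs $A^{k-k_p}\hat x_\ell(k_p)$ for the latest complete estimate, for which
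$$k-k_p\le2(T+n)-2+r+(n+3r)=2nN+3n+4r .$$
Lemma 1 and (3) give (8). ∎

## Appendix C: Proof of Lemma 3

We estimate an entry $\chi_c(t^*)$ of $x(t)$ from $\mathcal I_p(t-\tau)$, for large $t$. Sensor $(p,c)$ is at distance $2p+c$ from node $p$. So $\mathcal I_p(t-\tau)$ contains its measurement at some time $t-u_0\le t^*$ with $t-u_0\equiv t^*\pmod L$ and $u_0\le2p+3\tau-2$.

By (9), $\chi_c(t^*)$ is a linear combination of $\chi_c(t-u_0)$ and of variables $\omega_c(t-u)$ with $0\le u<u_0$. A term of age $u$ has coefficient at most $4^u$. We estimate the terms separately and add the root mean square errors.

- For $\chi_c(t-u_0)$, use sensor $(p,c)$. The contribution is at most $4^{u_0}2^{-3p}\le2^{p+6\tau-4}$.
- For $2\tau\le u<u_0$, use a node $q\equiv c\pmod M$ with $p+u-2\tau<q\le p+u-\tau$. It exists because $M\le\tau$ and $p+u-\tau\le3p+2\tau$. Its measurement at time $t-u$ belongs to $\mathcal I_p(t-\tau)$. The total contribution is at most $\sum_{u<u_0}2^{u-p+2\tau}\le2^{p+5\tau-2}$.
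- For $u<2\tau$, use the estimate zero. The total contribution is at most $2^{4\tau}$.

The sum is at most $2^{p+6\tau}$. The state has $M(L+1)\le\tau(\tau+1)\le4^\tau$ entries, which proves the lemma. ∎

## Appendix D: Proof of Lemma 4

Let $g$ be the vector of all process and measurement noises up to time $k+18N\tau$, each divided by its standard deviation. The state and the measurement record are linear in $g$. By (11), each $e_\mu$ is a linear functional of $g$ with norm at most $2^{-3\tau}$. We explain the record $y^\nu$, where $\nu=(p,c,h)$, by two different values of $g$.

**First explanation: sensor noise.** Let $a_\nu$ have the entries $2^{3p}\chi^\nu(t)$, $t\le k-p$, on the noise of sensor $(p,c)$, and zeros elsewhere. It produces the record $y^\nu$ and the zero state, so $Y_{\mu\nu}=e_\mu(a_\nu)$.

The nonzero entries of $a_\nu$ grow geometrically with ratio at least $4$, and the largest is at most $2^{16\tau-2}$. Hence $\|a_\nu\|\le2^{16\tau-1}$. The vectors $a_\nu$ have disjoint supports, so
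$$\text{every row of $Y$ has norm at most }2^{13\tau-1}.\tag{14}$$

**Second explanation: a concealed impulse.** Let $\pi_\nu$ have the following nonzero entries:

(i) $2^{-3p-18\tau}$ on $\omega_c(t_\nu)$;

(ii) $-2^{q-3p-18\tau}$ on the noise at time $t_\nu$ of each node $q\equiv c\pmod M$ of the path with $1\le q<3p+17\tau$;

(iii) $-2^{3p'}\chi^\nu(t)$ on the noise of sensor $(p',c)$ at time $t$, for all levels $p'<p$ and all $t\le k-p'$.

Entry (i) drives channel $c$ along $\chi^\nu$. Entries (ii) and (iii) cancel its effect on the corresponding measurements.

Let $\Pi$ be the matrix with columns $\pi_\nu$. At $t=k-p'-s$, an entry of type (iii) has magnitude at most $2^{16\tau-(p-p')-2s}$. Levels are $18\tau$ apart, so each column has absolute sum at most
$$2^{-18\tau}+2^{-\tau}+\frac43\cdot\frac{2^{-2\tau}}{1-2^{-18\tau}}<1 .$$
The pairs $(c,t_\nu)$ are distinct, so a row of type (i) or (ii) has one nonzero entry. A row of type (iii) has at most one nonzero entry for each level $p$. All absolute row sums are thus also less than one, and the Schur test gives
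$$\|\Pi\|\le1.\tag{15}$$

Next, for every node $p_0$ with $0\le p_0\le p$,
$$\text{the record produced by $\pi_\nu$ agrees with $y^\nu$ on }\mathcal I_{p_0}(k+p_0).\tag{16}$$
To see this, note that this set contains measurements of sensor $(p',c)$ only at times $t\le k-p'$. For $p'<p$ they are cancelled by (iii). For $p'=p$ they equal $\chi^\nu(t)$. For $p'>p$ they precede $t_\nu$. A measurement at time $t_\nu$ of a node $q\ge1$ belongs to the set only if $q\le2p_0+p+16\tau+h<3p+17\tau$, and then it is zero by (ii) or because it concerns another channel. No other measurement is affected.

Let $\mu$ be a test of level $p_0\le p$. By (16),
$$Y_{\mu\nu}=e_\mu(\pi_\nu)+X_{\mu\nu},$$
where $X_{\mu\nu}=\chi^\nu(t^*_\mu)/G_\mu$ if the two tests have the same channel, and $X_{\mu\nu}=0$ otherwise.

Within level $p_0$, we have $X_{\mu\mu}=1$ and all other entries are zero. Each higher level $p$ has exactly one nonzero entry, which is
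$$2^{-3(p-p_0)}4^{t_\mu-t_\nu}\le2^{2\tau-(p-p_0)}.$$
Hence
$$\sum_{\nu\text{ of level}>p_0}|X_{\mu\nu}|\le2^{1-16\tau}.\tag{17}$$

Let $E$ agree with $Y-I$ at the positions $(\mu,\nu)$ where the level of $\nu$ is at least that of $\mu$, and let $E$ be zero elsewhere. By (11), (15) and (17), its rows have norm at most $2^{-3\tau}+2^{1-16\tau}$. The matrix $U=Y-E$ is lower triangular with unit diagonal. By (14), its rows have norm at most $2^{13\tau}$. ∎

## Appendix E: Proof of Theorem 4

Statements (11) and (15)–(17) do not use linearity of the protocol. By (15), we may write $g=\zeta+\Pi\gamma$, with independent $\zeta\sim\mathcal N(0,I-\Pi\Pi^T)$ and $\gamma\sim\mathcal N(0,I_J)$. Let $W$ be the list of messages $\Delta_0(t)$ with $k-17\tau<t\le k$.

Every $y^\nu$ vanishes on $\mathcal I_0(k-17\tau)$. By (16), the earlier messages of node $0$ are therefore functions of $\zeta$.

Fix a test $\mu$ of level $p$ and channel $c$, and let $\gamma_{<\mu}$ denote the entries of $\gamma$ that precede $\gamma_\mu$. By (16), the measurements in $\mathcal I_p(k+p)$ taken at nodes $q\ge1$ are functions of $(\zeta,\gamma_{<\mu})$. The cut property then shows that $f_\mu$ is a function of $(\zeta,\gamma_{<\mu},W)$.

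The target $\chi_c(t^*_\mu)/G_\mu$ is the sum of three terms: a function of $(\zeta,\gamma_{<\mu})$, the variable $\gamma_\mu$, and $\sum X_{\mu\nu}\gamma_\nu$ over tests $\nu$ of higher level. By (11) and (17), $\gamma_\mu$ can be estimated from $(\zeta,\gamma_{<\mu},W)$ with root mean square error at most $2^{-2\tau}$.

A Gaussian maximizes entropy for a given second moment, so $I(\gamma_\mu;W\mid\zeta,\gamma_{<\mu})\ge2\tau$ bits. The chain rule gives
$$2\tau J\le I(\gamma;W\mid\zeta)\le17\tau B .$$
Since $J=NML$, the theorem follows. ∎
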